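\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\title{Identifiability Thresholds and Efficient Identification of\\ Dynamical Systems under Saturated Output Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a dynamical system is observed through a saturating sensor, its regressors are partly hidden, and it is unclear whether any experiment can produce enough information to identify it. This paper studies that question for ARX systems of arbitrary order, which may be unstable and non-minimum phase. Let $M$ be the product of the moduli of the unstable poles. If $M>2$, we show that no feedback experiment permits consistent estimation, except on a null set of parameters. If $M<2$ and there is no extra input delay, a single experiment, designed without knowledge of the parameters, stabilizes every system free of unstable pole-zero cancellations. A two-step estimator is then asymptotically normal with the Cram\'er-Rao covariance of the entire saturated record. With $d$ extra steps of delay, the positive result holds for almost every system with $M<\gamma_d$, where $\gamma_d^{d+1}=\gamma_d^{d}+1$, and this constant cannot be increased. One step of delay thus lowers the critical value from $2$ to the golden ratio.
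\end{abstract}

\noindent\textbf{Key words.} system identification, saturated output observations, identifiability, adaptive stabilization, Cram\'er-Rao bound, input delay.

\noindent\textbf{MSC codes.} 93E12, 93E35, 93E15, 93C40, 62F12.

\section{Introduction}
\subsection{Background}
A physical sensor has a finite range, and outside this range it reports only the side on which the signal lies. Identification with such sensors is well understood when the regressors are available to the estimator. Zhang and Guo \cite{ZG} constructed a two-step Newton algorithm that is strongly consistent under the Lai-Wei condition \cite{LW}. It attains the Cram\'er-Rao (C-R) bound under stronger excitation conditions that still allow feedback. For binary sensors and persistent excitation, Li et al.\ \cite{LSZZ} recently removed the need for a known parameter set. In these results the regressors are assumed to be observed, bounded and sufficiently exciting.

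For a plant with its own dynamics, none of these three properties can be taken for granted. The regressor contains past outputs, which are hidden whenever the sensor saturates. If the plant is unstable, feedback must keep returning the output to the sensor range, and this feedback has to be learned from the same saturated data. The combination of learning with feedback control is listed as an open direction in \cite{ZG}. It raises a question that precedes the choice of an algorithm: \emph{which dynamical systems can be identified through a saturating sensor at all, and can they be identified efficiently?}

Existing work on systems with memory addresses other situations. Plevrakis \cite{Pl} learns stable linear dynamics from censored states, assuming that observations occur often enough. Shi et al.\ \cite{SWJR} design quantizer thresholds when the noise is independent of the input. Liu et al.\ \cite{LKSZ} attain the C-R bound for ARX systems over a one-bit channel, but their encoder runs least squares on the exact outputs.

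More is known about stabilizing a \emph{known} plant. In continuous time and without noise, output saturation is no obstacle \cite{Kr,GSW}. In discrete time, the data-rate theorem \cite{NE} requires $\log_2M$ bits per step, and Kostina et al.\ \cite{KPRS} show that one suitably encoded bit suffices when $M<2$. Information bounds for nonlinear sensors are given in \cite{LLXXL}. The number $2$ is therefore familiar in stabilization, and we do not claim it as new in that role. These results do not decide identifiability. An experiment need not stabilize the plant, and with exact observations an explosive trajectory can be very informative. Moreover, a saturating sensor has no finite data rate, because each unsaturated sample is a real number.

Our proofs draw on several earlier ideas. Tracking the volumes of a convex set in all dimensions at once comes from the contextual search method of Paes Leme and Schneider \cite{PS}. The numbers $\gamma_d$ and the one-dimensional search behind them are due to Ambainis, Bloch and Schweizer \cite{ABS}. We also use a Riccati identity familiar from \cite{BMF}, zooming with magnitude tests \cite{BL,KPRS}, switching among countably many controllers \cite{Ma,FB}, mixture likelihood ratios \cite{Ro}, and Le Cam's one-step correction \cite{LY}.

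\subsection{Contributions}
First, we prove that instability can destroy identifiability. If $M>2$, or if a real pole has modulus larger than $\gamma_d$, then under every feedback law the sensor is eventually saturated forever. The size of the input gain then cannot be recovered even from the infinite record.

Second, for $M<\gamma_d$ we construct one experiment that stabilizes the unknown plant and generates persistent excitation. It needs no parameter bound, no initial stabilizing controller and no minimum phase condition.

Third, we give an estimator that is asymptotically efficient for the full likelihood of this experiment, including all the times at which the regressor is hidden.

For $d=0$ these results decide identifiability for almost every ARX system. For $d\ge1$ they do so for almost every system with one unstable pole, and they give the best constants that can be stated in terms of $M$. To our knowledge, no threshold of this kind was previously known for identification.

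Section \ref{sec2} sets up the problem. Section \ref{sec3} presents the algorithm and the theorems, which are proved in Section \ref{sec4}. Section \ref{sec5} gives examples, and Section \ref{sec6} lists what remains open. The lemmas are proved in Appendix \ref{app}.

\section{Problem Setup}\label{sec2}
We write $\|\cdot\|$ for the Euclidean norm and the induced norms, $\mathbb B$ for the closed unit ball, and $\vol_j$ for $j$-dimensional volume. The letter $C$ denotes a finite constant that may change from line to line.

Consider the system
\begin{equation}\label{sys}
\begin{aligned}
y_{k+1}&=\phi_k^\top\theta+v_{k+1},\qquad s_{k+1}=S(y_{k+1}),\qquad k\ge0,\\
\phi_k&=[y_k,\dots,y_{k-p+1},u_{k-d},\dots,u_{k-d-q+1}]^\top .
\end{aligned}
\end{equation}
The parameter $\theta=(a,b)=[a_1,\dots,a_p,b_1,\dots,b_q]^\top\in\R^m$ is unknown. The orders $p,q\ge1$ and the extra delay $d\ge0$ are known. The output $y_k$ is seen only through
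\[
S(y)=\begin{cases}L,&y<l,\\ y,&l\le y\le r,\\ U,&y>r,\end{cases}
\]
where $L\le l<r\le U$ are known real numbers. The state is
\[
x_k=[y_k,\dots,y_{k-p+1},u_{k-1},\dots,u_{k-d-q+1}]^\top\in\R^{m+d-1}.
\]

\begin{assumption}\label{as1}
The noise $\{v_k\}$ is i.i.d.\ $N(0,\sigma^2)$ with known $\sigma>0$. The initial state $x_0$ is deterministic and known.
\end{assumption}

An \emph{experiment} is a sequence of measurable rules giving $u_k$ as a function of $(s_1,\dots,s_k,\eta)$, where $\eta$ is a random element independent of the noise. Its \emph{record} is $(\eta,s_1,s_2,\dots)$. No bound is imposed on the inputs.

The \emph{poles} $\lambda_1,\dots,\lambda_p$ are the zeros of $\alpha(z)=z^p-a_1z^{p-1}-\dots-a_p$. Put $\beta(z)=b_1z^{q-1}+\dots+b_q$ and
\[
M=\prod_{i=1}^p\max\{1,|\lambda_i|\}.
\]
For a matrix $A$, the number $M(A)$ is defined in the same way from its eigenvalues. A set of poles or eigenvalues is \emph{nondegenerate} if no ratio of two distinct nonzero members is a root of unity. Let $\gamma_d$ be the root in $(1,2]$ of
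\begin{equation}\label{gam}
\gamma^{-1}+\gamma^{-d-1}=1 .
\end{equation}
Thus $\gamma_0=2$, $\gamma_1=(1+\sqrt5)/2$ and $\gamma_2\approx1.466$.

\begin{definition}
The set $\Theta_-$ consists of all $\theta$ such that $M<\gamma_d$, $b_1\ne0$, the polynomials $\alpha$ and $\beta$ have no common zero in $|z|\ge1$, and, if $d\ge1$, the poles are nondegenerate. The set $\Theta_+$ consists of all $\theta$ such that $M>2$ or some real pole $\lambda$ satisfies $|\lambda|>\gamma_d$.
\end{definition}

\begin{remark}
The set $\Theta_-$ differs from $\{M<\gamma_d\}$ by a Lebesgue null set. For $d=0$, the complement of $\Theta_-\cup\Theta_+$ is therefore null.
\end{remark}

\section{Main results}\label{sec3}
\subsection{Limits of identification}
For $\theta\in\Theta_+$, define $\rho_*>1$ as follows. If $M>2$, let it solve
\[
\prod_{i=1}^p\max\{1,|\lambda_i|/\rho_*\}=2 .
\]
Otherwise let $\rho_*=|\lambda|/\gamma_d$, where $\lambda$ is a real pole of largest modulus.

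\begin{theorem}\label{thm1}
Let Assumption \ref{as1} hold and let $\theta=(a,b)\in\Theta_+$. For every experiment:
\begin{itemize}
\item[(i)] $\liminf_{k\to\infty}|y_k|^{1/k}\ge\rho_*$ almost surely;
\item[(ii)] for every $\mu>0$, the laws of the record under $(a,b)$ and $(a,\mu b)$ are not mutually singular.
\end{itemize}
Consequently, for every experiment and every sequence of estimators $\hat\theta_n$, the set of $\theta\in\Theta_+$ at which $\hat\theta_n\to\theta$ in probability has Lebesgue measure zero.
\end{theorem}

\begin{remark}
The proof uses only that $S$ is constant on each side of a bounded interval. It therefore also covers binary sensors and fixed quantizers with any finite number of levels.
\end{remark}

\subsection{Adaptive experiment and two-step estimator}
Let $f$ and $\Phi$ be the density and distribution function of $N(0,\sigma^2)$. We ignore the null events $y_k\in\{l,r\}$. The likelihood of the record up to time $n$ is
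\begin{equation}\label{lik}
\cL_n(\vartheta)=\int\prod_{k=0}^{n-1}f(y_{k+1}-\phi_k^\top\vartheta)\,dy_{\rm sat},
\end{equation}
where each saturated output is integrated over its half-line. The integration variables also occur in the regressors.

Let $\iota_k=1$ if $k\ge p$ and $s_k,\dots,s_{k-p+1}\in(l,r)$, and let $\iota_k=0$ otherwise. When $\iota_k=1$ the regressor is known. These times give the partial likelihood
\[
\bar\cL_n(\vartheta)=\prod_{k<n,\ \iota_k=1}\ell(s_{k+1},\phi_k^\top\vartheta),\qquad
\ell(s,t)=\begin{cases}\Phi(l-t),&s=L,\\ f(s-t),&l<s<r,\\ \Phi(t-r),&s=U.\end{cases}
\]

The experiment is assembled from \emph{regulators}. A regulator works in rounds of fixed length $T$ and carries a scale $\Delta\ge1$. Count time from the start of a round. Put $\chi_k=1$ if $s_k>L$ and $\chi_k=-1$ otherwise, so that $\chi_k(y_k-l)\ge0$. With $T_0=T-(m+d+1)$, the regulator applies
\[
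u_k=\Delta\,\mathsf u_k(\chi_1,\dots,\chi_k)\quad(0\le k<T_0),\qquad u_k=\eta_k\quad(T_0\le k<T).
\]
Here the $\mathsf u_k$ are fixed finite tables, and the $\eta_k$ are fresh independent variables, uniform on $[-1,1]$.

The round is \emph{passed} if a prescribed stretch of $\chi_1,\dots,\chi_{T_0}$ equals a prescribed word. The next scale is $\Delta^+=\max\{1,\Delta/2\}$ after a passed round and $\Delta^+=Z\Delta$ otherwise, where $Z\ge2$ is fixed.

Write $x$ and $x^+$ for the states at the start and end of a round, and put $w=1+|l|+\max_{1\le k\le T}|v_k|$. For a given regulator and $\theta$ in a bounded set, there is clearly an $H$ such that throughout the round
\begin{equation}\label{crude}
\|x_k\|,\ \|\phi_k\|,\ |u_k|\ \le\ H(\|x\|+\Delta+w).
\end{equation}

\begin{lemma}\label{lemreg}
For each $\theta_0\in\Theta_-$ there are a regulator and an open ball $O$ centered at $\theta_0$ with the following properties, valid for all $x$, $\Delta$ and all values of the noise and of $\eta_k\in[-1,1]$.
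\begin{itemize}
\item[(i)] For every $\theta\in\R^m$ there is a constant $H_\theta$ such that a passed round has $\|x^+\|\le H_\theta(\Delta+w)$.
\item[(ii)] There is a function $V$ with $\max\{\|x\|,\Delta\}\le V(x,\Delta)\le C(\Delta+\|x\|^2)$, and with $V(x,\Delta)=\Delta$ when $\|x\|\le\Delta$, such that for all $\theta\in O$,
\begin{equation}\label{drift}
V(x^+,\Delta^+)\le\tfrac12V(x,\Delta)+Cw^2 .
\end{equation}
\end{itemize}
\end{lemma}

For each ball $O$, take the concentric closed ball $B$ of half the radius. Countably many of these balls cover $\Theta_-$. List them with their regulators as $(B_j,\mathsf R_j)$, $j\ge1$, so that every pair occurs infinitely often. This list does not depend on the true parameter.

\begin{algorithm}\label{alg}
\emph{Experiment.} Proceed in stages $j=1,2,\dots$, starting at $n_1=0$. If stage $j$ starts at time $n_j$, run $\mathsf R_j$ from the scale
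\[
\Delta_0=n_j!\,\Big(1+\max_{0\le k<n_j}|u_k|\Big),
\]
where an empty maximum is $0$. When a round ends at time $n$, move to stage $j+1$ if either of the following holds:
\begin{align}
\sum_i\Delta_i^2&>j(\Delta_0^2+n),\label{T1}\\
\int_{\R^m}\bar\cL_n(\vartheta)e^{-\|\vartheta\|^2}d\vartheta&>j\max_{\vartheta\in B_j}\bar\cL_n(\vartheta).\label{T2}
\end{align}
The sum in \eqref{T1} is over the scales used so far in the stage.

\emph{Step 1.} Let $\bar\theta_n$ be the maximizer of $\bar\cL_n$.

\emph{Step 2.} Put
\[
\hat\theta_n=\bar\theta_n-\big[\nabla^2\log\cL_n(\bar\theta_n)\big]^{-1}\nabla\log\cL_n(\bar\theta_n).
\]
Either estimate is set to $0$ when it is not uniquely defined.
\end{algorithm}

\begin{remark}
Test \eqref{T1} discards a regulator that loses the output, in which case the partial likelihood may stop gaining information. Test \eqref{T2} discards a regulator that keeps the output in view but was designed for other parameters. As in \cite{ZG}, Step 1 secures convergence and Step 2 secures efficiency.
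\end{remark}

\subsection{Convergence analysis}
\begin{theorem}\label{thm2}
Let Assumption \ref{as1} hold and let $\theta\in\Theta_-$. Almost surely, Algorithm \ref{alg} has a last stage $j^*$, the ball $B_{j^*}$ contains $\theta$, and
\begin{gather}
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\big(|y_k|^\kappa+|u_k|^\kappa\big)<\infty\quad\text{for all }\kappa\ge1,\label{stab}\\
\|\bar\theta_n-\theta\|=O(n^{-1/2}\log n).\label{rate}
\end{gather}
\end{theorem}

\subsection{Efficiency analysis}
The information in the record depends on the regulator that remains in use. We denote by $\cI_j(\theta)$ the Fisher information per sample of the loop closed by $\mathsf R_j$. It is a deterministic matrix, given by \eqref{info} below.

\begin{theorem}\label{thm3}
Let Assumption \ref{as1} hold, let $\theta\in\Theta_-$, and put $\cI=\cI_{j^*}(\theta)$. Almost surely $\cI$ is positive definite, $-n^{-1}\nabla^2\log\cL_n(\theta)\to\cI$ and $\hat\theta_n\to\theta$. Moreover, for every $h\in\R^m$,
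\begin{equation}\label{lamn}
\log\frac{\cL_n(\theta+h/\sqrt n)}{\cL_n(\theta)}=h^\top\cI\sqrt n(\hat\theta_n-\theta)-\tfrac12h^\top\cI h+o_p(1),
\end{equation}
and
\begin{equation}\label{clt}
(n\cI)^{1/2}(\hat\theta_n-\theta)\xrightarrow{d}N(0,I_m).
\end{equation}
The convergence \eqref{clt} also holds conditionally on each value of $j^*$ that has positive probability.
\end{theorem}

\begin{remark}
Given the last stage, the limiting covariance is the inverse Fisher information of the full record. Relations \eqref{lamn} and \eqref{clt} say that the model is locally asymptotically mixed normal and that $\hat\theta_n$ is a centering sequence. This is the usual meaning of efficiency when the information is random \cite{LY}. Unlike \cite{ZG}, we do not assert convergence of second moments, and our estimator is not recursive.
\end{remark}

\section{Proofs of the main results}\label{sec4}
Both the negative and the positive results rest on a noise-free search problem. Let $A$ be an invertible real $\nu\times\nu$ matrix and $c$ a row vector, with $(A,c)$ observable. An unknown point $\zeta\in\R^\nu$ is probed by comparing $cA^k\zeta$ with a threshold $t_k$, for $k=0,1,\dots$. The answer is a sign $\chi_k$.

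A \emph{$d$-strategy} specifies $t_k$ as a function of $\chi_0,\dots,\chi_{k-d-1}$. Given a compact convex set $K$ and $\chi\in\{\pm1\}^k$, put
\[
K_\chi=\{\zeta\in K:\ \chi_i(cA^i\zeta-t_i)\ge0\text{ for }0\le i<k\}.
\]
We measure convex sets by
\[
D_j(K)=\max\{\|h_1\wedge\dots\wedge h_j\|:\ h_i\in K-K\},\qquad1\le j\le\nu .
\]
For these $j$ we set $D_j(\emptyset)=0$, and we put $D_0=1$ and $D_{\nu+1}=0$. Note that $D_1$ is the diameter.

\begin{lemma}\label{lemsearch}
Suppose that $M(A)<\gamma_d$ and, if $d\ge1$, that the eigenvalues of $A$ are nondegenerate.
\begin{itemize}
\item[(i)] For each compact convex $K$ there is a $d$-strategy with $\max_{\chi\in\{\pm1\}^k}\diam(A^kK_\chi)\to0$.
\item[(ii)] If $d=0$, there is a constant $C$ such that every $0$-strategy satisfies $\sum_{\chi\in\{\pm1\}^k}D_j(A^k\mathbb B_\chi)\le C2^k$ for all $j$ and $k$.
\end{itemize}
\end{lemma}

Part (i) is used to build the regulators. Part (ii) leads to the next lemma, which says that above the critical value no strategy can keep its thresholds close to the signal.

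\begin{lemma}\label{lemball}
Let $\theta\in\Theta_+$. There is an observable pair $(A,c)$, with the characteristic polynomial of $A$ dividing $\alpha$, that has the following property. For each $\rho\in(1,\rho_*)$ there is a constant $C$ such that for all $d$-strategies, all $R,\epsilon>0$ and all $k\ge0$,
\[
\vol_\nu\{\zeta\in R\mathbb B:\ |cA^k\zeta-t_k|\le\epsilon\}\le CR^{\nu-1}\epsilon\rho^{-k}.
\]
Here $t_k$ is evaluated along the answers produced by $\zeta$, with ties answered by $+1$.
\end{lemma}

\medskip\noindent\textbf{Proof of Theorem \ref{thm1}.}
Fix $1<\varrho<\rho<\rho_*$ such that no pole has modulus $\varrho$. Write $y_k=z_k+\xi_k$, where $z$ is the solution of \eqref{sys} with $b=0$. Then $\xi$ is the response to the inputs, including the initial ones. For given inputs it is linear in $b$.

On the circle $|z|=\varrho$ we have a Laurent expansion $(1-\sum_ia_iz^{-i})^{-1}=\sum_{j\in\mathbb Z}\psi_jz^{-j}$ with $\sum_j|\psi_j|\varrho^{-j}<\infty$. Put
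\[
e_k=\sum_{i>p}\psi_{k-i}v_i,\qquad h_k=z_k-e_k,\qquad k\ge1.
\]
Since $\sup_i|v_i|\varrho^{-i}<\infty$, we have $e_k=O(\varrho^k)$ almost surely. The sequence $h$ belongs to the $p$-dimensional space
\[
\mathcal H=\Big\{(h_k)_{k\ge1}:\ h_k=\sum_ia_ih_{k-i}\text{ for }k>p\Big\}.
\]
Given $(v_k)_{k>p}$, it is an invertible affine function of $(v_1,\dots,v_p)$. It is thus a nondegenerate Gaussian vector in $\mathcal H$, whose covariance depends only on $a$ and $\sigma$.

Take $(A,c)$ from Lemma \ref{lemball}. The map $\zeta\mapsto(cA^{k-1}\zeta)_{k\ge1}$ embeds $\R^\nu$ in $\mathcal H$. Gaussian orthogonal decomposition gives
\[
h_k=cA^{k-1}\zeta+h_k^\perp ,
\]
where $\zeta$ is a centered nondegenerate Gaussian vector independent of $\mathcal G=\sigma(h^\perp,(v_k)_{k>p},\eta)$. The law of $\zeta$ depends neither on $x_0$ nor on the experiment.

Let $y^\circ$ be the output obtained when the experiment is fed $U$ whenever the output is at least $l$, and $L$ otherwise. It coincides with $y$ until the first visit to $[l,r]$. Given $\mathcal G$, we have $y^\circ_{k+1}-l=cA^k\zeta-t_k$, where $t_k$ is determined by the inputs up to time $k-d$. Hence $(t_k)$ is a $d$-strategy.

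Let $\epsilon_k>0$ be $\mathcal G$-measurable with $\Sigma=\sum_k\epsilon_k\rho^{-k}<\infty$. By Lemma \ref{lemball},
\begin{equation}\label{sumvol}
\sum_{k\ge1}\vol_\nu\{\zeta\in R\mathbb B:\ |y_k^\circ-l|\le\epsilon_k\}\le CR^{\nu-1}\Sigma .
\end{equation}
When $R$ is a large multiple of $\Sigma$, this is at most half the volume of $R\mathbb B$. The density of $\zeta$ is bounded below on that ball. Therefore
\begin{equation}\label{escape}
\PP\big(|y_k^\circ-l|>\epsilon_k\text{ for all }k\ge1\mid\mathcal G\big)\ge\pi(\Sigma)>0,
\end{equation}
with a function $\pi$ that does not depend on $x_0$ or on the experiment.

(i) Apply \eqref{sumvol} with $\epsilon_k=\rho^k/k^2$ on every ball. The Borel-Cantelli lemma gives $\liminf|y_k^\circ|^{1/k}\ge\rho$ almost surely. Next apply \eqref{escape} with $\epsilon_k=r-l$. On the event there we have $y=y^\circ$. So the event $E=\{\liminf|y_k|^{1/k}\ge\rho\}$ has probability at least some $\pi_0>0$, uniformly over initial states and experiments.

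Restarting at time $n$ gives $\PP(E\mid\eta,v_1,\dots,v_n)\ge\pi_0$ for all $n$. L\'evy's zero-one law yields $\PP(E)=1$. Now let $\rho\uparrow\rho_*$.

(ii) The sequences $h$ and $e$ do not involve $b$. The records under $(a,b)$ and $(a,\mu b)$ are measurable functions $\mathcal R(h,e,\eta)$ and $\mathcal R'(h,e,\eta)$. Run the first system with $(h,e,\eta)$ and the second with $(\mu h,e,\eta)$. As long as their inputs agree, the second output is
\[
y'_k=\mu h_k+e_k+\mu\xi_k=\mu y_k+(1-\mu)e_k .
\]
Take $\epsilon_k=C_\mu(1+|e_k|)$, with $C_\mu$ so large that $|y_k-l|>\epsilon_k$ puts $y_k$ and $y'_k$ outside $[l,r]$ on the same side. Then $\Sigma<\infty$ because $\varrho<\rho$. By \eqref{escape} and induction on $k$,
\[
\mathcal R(h,e,\eta)=\mathcal R'(\mu h,e,\eta)\quad\text{with positive probability.}
\]
The laws of these two records are thus not singular. Since $h$ has a positive conditional density on $\mathcal H$, the laws of $(\mu h,e,\eta)$ and $(h,e,\eta)$ are equivalent. This proves (ii).

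Finally, suppose that an estimator is consistent at two distinct parameters. A subsequence then converges almost surely under both, so their laws are singular. Hence the Borel set of points of consistency meets each ray $\{(a,\mu b):\mu>0\}$ in $\Theta_+$ at most once. It is null by Fubini's theorem. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm2}.}
Write $V_i$, $\Delta_i$ and $w_i$ for the quantities of the $i$th round of a stage. If the ball of that stage contains $\theta$, then \eqref{drift} and convexity give
\begin{equation}\label{driftk}
V_{i+1}^\kappa\le\tfrac12V_i^\kappa+C_\kappa w_i^{2\kappa},\qquad\kappa\ge1 .
\end{equation}

\emph{There is a last stage.} The left side of \eqref{T2}, divided by $\bar\cL_n(\theta)$, is a nonnegative martingale. Almost surely there is thus a finite $C_1$ that bounds this ratio and also satisfies $\sum_{k\le n}(1+|l|+|v_k|)^4\le C_1n$ for all $n$.

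Suppose that there are infinitely many stages. Fix a pair in the list whose ball contains $\theta$, and consider the infinitely many stages $j$ that use it. By \eqref{sys},
\[
\|x_n\|\le C^{n+1}\Big(1+\max_{0\le k<n}|u_k|+\max_{k\le n}|v_k|\Big).
\]
For large $j$ we therefore have $\|x_{n_j}\|\le\Delta_0$, and so $V_0=\Delta_0$. Summing \eqref{driftk} with $\kappa=2$ gives
\[
\sum_i\Delta_i^2\le\sum_iV_i^2\le2\Delta_0^2+2C_2C_1n .
\]
For large $j$, neither \eqref{T1} nor \eqref{T2} can then occur. This is a contradiction.

\emph{The last stage is exciting.} We do not yet know that $\theta\in B_{j^*}$. However, \eqref{T1} never occurs, so the averages of $\Delta_i^2$ are bounded. The same holds for $w_i^2$.

If $N_i$ of the first $i$ rounds are passed, then $\Delta_i\ge2^{i-2N_i}$. Hence $\liminf N_i/i\ge1/2$. By Markov's inequality for the averages and Lemma \ref{lemreg}(i), there is a finite $R$ such that the rounds starting with $\|x\|+\Delta\le R$ have positive lower frequency.

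Let $\phi$ and $\iota$ be the regressor and indicator at the last step of a round. The inputs in $\phi$ are uniform variables, so $\iota\|\phi\|\le R_0$ for a fixed $R_0$. If the round starts with $\|x\|+\Delta\le R$, the conditional law of $\phi$ dominates a fixed positive multiple of Lebesgue measure on $(l,r)^p\times[-1,1]^q$. The conditional mean of $\iota\phi\phi^\top$ is then at least a fixed positive multiple of $I_m$. The strong law for bounded martingale differences gives
\begin{equation}\label{pe}
\liminf_{n\to\infty}\frac1n\lambda_{\min}\Big\{\sum_{k<n,\ \|\phi_k\|\le R_0}\iota_k\phi_k\phi_k^\top\Big\}>0 .
\end{equation}
The bound on the scales also gives $\sum_{k<n}\iota_k\|\phi_k\|^2=O(n)$.

\emph{Convergence.} The derivative of $\log\ell(s_{k+1},t)$ at $t=\phi_k^\top\theta$ is the conditional mean of $v_{k+1}/\sigma^2$ given the past and $s_{k+1}$. It is a martingale difference with conditional variance at most $\sigma^{-2}$. By the martingale strong law,
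\[
\nabla\log\bar\cL_n(\theta)=O(\sqrt n\log n)\quad\text{a.s.}
\]
The second derivative of $\log\ell(s,t)$ in $t$ lies in $[-\sigma^{-2},0)$. For bounded $t$ it is bounded away from $0$, uniformly in $s$. Use \eqref{pe} and Taylor's formula for $\|h\|\le1$, and concavity for $\|h\|>1$. For some random $\epsilon>0$, all large $n$ and all $h$, this gives
\begin{equation}\label{conc}
\log\frac{\bar\cL_n(\theta+h)}{\bar\cL_n(\theta)}\le O(\sqrt n\log n)\|h\|-\epsilon n\min\{\|h\|,\|h\|^2\}.
\end{equation}
The maximizer thus exists, is unique by strict concavity, and satisfies \eqref{rate}.

\emph{Stability.} If $\theta\notin B_{j^*}$, then \eqref{conc} shows that $\max_{B_{j^*}}\bar\cL_n/\bar\cL_n(\theta)$ decays exponentially. On the other hand, the lower bound on the second derivative shows that the left side of \eqref{conc} is at least $-1$ for $\|h\|\le1/n$ and large $n$. The integral in \eqref{T2} is then at least a positive multiple of $n^{-m}\bar\cL_n(\theta)$, and the stage would end. Hence $\theta\in B_{j^*}$. Now \eqref{stab} follows from \eqref{driftk}, \eqref{crude} and the strong law for the noise. \qed

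\medskip\noindent\textbf{Proof of Theorem \ref{thm3}.}
Fix $j$ with $\PP(j^*=j)>0$. Then $\theta\in B_j\subset O$, where $O$ is the open ball of $\mathsf R_j$. Consider the modified experiment in which stage $j$, once reached, never ends, and condition on reaching it. It agrees with Algorithm \ref{alg} on $\{j^*=j\}$.

\emph{Cycles.} The pairs $(x,\Delta)$ at the ends of rounds form a Markov chain. Let
\[
\mathcal A=(l,r)^p\times[-1,1]^{q+d-1}\times\{1\}.
\]
Visits to $\mathcal A$ can be read from the record, and at each visit the state is known. The Gaussian noise can produce the passing word and then any final outputs. Hence, from any bounded set of pairs, the law after a suitable fixed number of rounds dominates a positive multiple of the uniform law on $\mathcal A$. From $\mathcal A$ itself, one round suffices.

By \eqref{drift}, $\E[V^+\mid x,\Delta]\le V/2+C'$. This is at most $3V/4$ outside the bounded set $\{V\le4C'\}$. The number $\tau$ of rounds needed to reach that set therefore satisfies $\E(4/3)^\tau\le V$. From there, each attempt to reach $\mathcal A$ succeeds with probability bounded below and leaves $\E V$ bounded. It follows that $\mathcal A$ is reached almost surely, and that its return time has moments of all orders, uniformly over starting points in $\mathcal A$.

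Let $\tau_0<\tau_1<\cdots$ be the times of the visits. The $i$th \emph{cycle} is the trajectory from $\tau_{i-1}$ to $\tau_i$. By the minorization above, the cycles form a Markov chain satisfying Doeblin's condition. The strong law for integrable functions thus holds from every initial law \cite[Chapters 16--17]{MT}. Write $\E_*$ for the stationary expectation. The variables
\[
X_i=\sum_{\tau_{i-1}<k\le\tau_i}(1+v_k^2)
\]
have uniformly bounded conditional moments of every order. In particular, $X_i=o(i^\epsilon)$ almost surely for each $\epsilon>0$.

Since the state is known at each $\tau_i$, the integral \eqref{lik} factorizes. If $\tau_{N(n)}\le n<\tau_{N(n)+1}$, then
\begin{equation}\label{fact}
\log\cL_n=\log\cL_{\tau_0}+\sum_{i=1}^{N(n)}G_i+G_n^* ,
\end{equation}
where $G_i$ is the log-likelihood of cycle $i$ and $G_n^*$ that of the unfinished cycle.

\emph{Derivative bounds.} We claim that
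\begin{equation}\label{der}
\sup_{\vartheta\in O}\|\nabla^\kappa G_i(\vartheta)\|\le CX_i^{C},\qquad\kappa=1,2,3,
\end{equation}
and that the same bound holds for any initial part of the cycle.

Fix the record of the cycle. For a choice $y$ of its saturated outputs, let $\tilde v=\tilde v(\vartheta,y)$ be the vector of residuals $y_{k+1}-\phi_k^\top\vartheta$. Put
\[
Y=\sigma^{-2}\sum_k\phi_k\tilde v_{k+1},\qquad Q=\sigma^{-2}\sum_k\phi_k\phi_k^\top .
\]
The derivatives in \eqref{der} are polynomials in the moments of $Y$ and $Q$ under the normalized integrand of \eqref{lik}.

Every choice of $y$ is a trajectory of the plant $\vartheta\in O$ under $\mathsf R_j$, driven by $\tilde v$ and started in $\mathcal A$. The pathwise bounds \eqref{drift} and \eqref{crude} give
\begin{equation}\label{path}
\max_k\|\phi_k\|\le C(1+\|\tilde v\|^2).
\end{equation}
It therefore suffices to bound the moments of $\|\tilde v\|$.

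The map $y\mapsto\tilde v$ is affine and injective. So $\tilde v$ has density proportional to $\exp(-\|\tilde v\|^2/2\sigma^2)$ on a convex subset of an affine space, whose dimension is at most $X_i$. Let $v^0$ be the point of its closure nearest to the origin. Along a ray $v^0+t\omega$ entering the set, with $\|\omega\|=1$, we have $\omega^\top v^0\ge0$. The density on that ray is thus $e^{-t^2/2\sigma^2}$ times a nonincreasing function of $t$.

Consequently $\|\tilde v-v^0\|$ is stochastically dominated by the norm of an $N(0,\sigma^2I)$ vector of the same dimension. Inserting the true outputs and using \eqref{path} at $\theta$ gives $\|v^0\|\le CX_i^2$. This proves \eqref{der}.

\emph{Score and information.} At $\vartheta=\theta$, the normalized integrand is the conditional law of the hidden outputs given the record of the cycle. Differentiation gives the missing-information identities \cite{Lo}
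\[
\nabla G_i=\E[Y\mid\text{record}],\qquad\nabla^2G_i+\nabla G_i\nabla G_i^\top=\E[YY^\top-Q\mid\text{record}].
\]
Since $Q$ is integrable, optional stopping shows that $Y$ and $YY^\top-Q$ have mean zero given the past at $\tau_{i-1}$. Hence the $\nabla G_i(\theta)$ are martingale differences, and we may define
\begin{equation}\label{info}
\cI_j(\theta)=\frac{\E_*[\nabla G_1(\theta)\nabla G_1(\theta)^\top]}{\E_*[\tau_1-\tau_0]}=-\frac{\E_*[\nabla^2G_1(\theta)]}{\E_*[\tau_1-\tau_0]} .
\end{equation}

This matrix is positive definite. Indeed, let $h\ne0$. With positive probability a cycle consists of one round whose last $p+1$ outputs are unsaturated and whose last regressor has $h^\top\phi\ne0$. On this event $h^\top\nabla G_1$ is an affine function of the last output, with nonzero slope $h^\top\phi/\sigma^2$. That output has a conditional density, so $h^\top\nabla G_1$ is not almost surely zero.

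The first term of \eqref{fact} is a fixed smooth function. By \eqref{der}, the first three derivatives of the last term are $o(n^\epsilon)$. The strong law now gives, almost surely, $N(n)/n\to1/\E_*[\tau_1-\tau_0]$ and
\begin{equation}\label{hess}
-n^{-1}\nabla^2\log\cL_n(\theta)\to\cI_j(\theta),\qquad\sup_{\vartheta\in O}\|\nabla^3\log\cL_n(\vartheta)\|=O(n).
\end{equation}

The averaged conditional covariances of the $\nabla G_i(\theta)$ converge to a constant matrix, and their fourth moments are bounded. Under these conditions the martingale central limit theorem holds in its mixing form, that is, conditionally on any event of positive probability \cite[Theorem 3.2 and Corollary 3.1]{HH}. Kolmogorov's maximal inequality lets us pass from $\lfloor n/\E_*[\tau_1-\tau_0]\rfloor$ terms to $N(n)$ terms with error $o_p(\sqrt n)$. Thus, conditionally on $\{j^*=j\}$,
\begin{equation}\label{score}
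n^{-1/2}\nabla\log\cL_n(\theta)\xrightarrow{d}N(0,\cI_j(\theta)).
\end{equation}

\emph{The second step.} Expand $\nabla\log\cL_n$ about $\bar\theta_n$. By \eqref{rate} and \eqref{hess}, almost surely on $\{j^*=j\}$,
\[
\hat\theta_n-\theta=n^{-1}\big[\cI_j(\theta)+o(1)\big]^{-1}\big[\nabla\log\cL_n(\theta)+O(\log^2n)\big].
\]
The score is $o(n)$ almost surely, so $\hat\theta_n\to\theta$. By \eqref{score} we obtain \eqref{clt} conditionally on $\{j^*=j\}$. A further Taylor expansion using \eqref{hess} gives \eqref{lamn} on this event. Summing over the countably many values of $j^*$ completes the proof. \qed

\section{Examples}\label{sec5}
The following examples illustrate the thresholds. They are consequences of the proofs and involve no simulation.

\emph{First-order plants.} Consider $y_{k+1}=ay_k+bu_{k-d}+v_{k+1}$ with $b\ne0$. It is efficiently identifiable when $|a|<\gamma_d$, and Theorem \ref{thm1} applies when $|a|>\gamma_d$. For instance, the gain of the plant with $a=1.7$ can be estimated at the C-R bound if $d=0$. If $d=1$, no estimator is consistent at two different positive gains, even when $a$ is known.

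\emph{The product of the poles matters.} Let $d=0$, $p=2$, $q=1$ and $b_1\neq 0$. The plant with poles $1.5$ and $1.3$ has $M=1.95$ and is efficiently identifiable. The plant with poles $1.5$ and $1.4$ has $M=2.1$ and lies in $\Theta_+$, although its spectral radius is the same. Under every experiment its output grows with exponential rate at least $\rho_*=\sqrt{1.05}$.

\emph{Both constants are sharp.} Let $d\ge1$. For every $p$, there are open sets of plants in $\Theta_+$ with one real unstable pole and with $M$ arbitrarily close to $\gamma_d$. So $\gamma_d$ cannot be increased.

Now take $p=d+1$ and consider $y_{k+1}=ay_{k-d}+bu_{k-d}+v_{k+1}$ with $b\ne0$ and $\gamma_d<|a|<2$. Here $M=|a|$. The free response splits into $d+1$ interleaved scalar sequences, and each can be bisected without waiting for an answer. The conclusion of Lemma \ref{lemsearch}(i) therefore holds. This is the only place where the positive results use $M<\gamma_d$ or nondegeneracy, so these plants and their balls $B$ can be added to the list. Hence the constant $2$ in Theorem \ref{thm1} cannot be decreased. Between $\gamma_d$ and $2$, the value of $M$ alone does not decide identifiability.

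\section{Concluding remarks}\label{sec6}
For a dynamical system with a saturating sensor, the availability of excitation is limited by the poles and the delay. Below the critical value, feedback can create excitation without prior knowledge, and the resulting information can be used efficiently. Above it, no experiment recovers the input gain.

Several cases remain open. We have not treated the boundary $M=\gamma_d$. For $d\ge1$ we have not treated degenerate poles in general, nor classified plants with several unstable poles and $\gamma_d<M\le2$. Algorithm \ref{alg} establishes what is possible, but its transients may be very large and Step 2 requires Gaussian integrals over the saturated stretches. A practical recursive design and an extension to several sensors are natural next problems.

\appendix
\section{Lemmas and proofs}\label{app}
We first record some elementary facts. For a nonempty compact convex $K\subset\R^\nu$, choose $h_1,\dots,h_\nu\in K-K$ successively, with $h_i$ at the largest possible distance $R_i$ from the span of its predecessors. Let $e_1,\dots,e_\nu$ be the associated orthonormal basis, completed arbitrarily if some $R_i$ vanish. Put $R_{\nu+1}=0$. Then $R_1\ge\dots\ge R_\nu$, and $|e_i^\top h|\le R_i$ for all $h\in K-K$. Consequently
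\begin{equation}\label{box}
R_1\cdots R_j\le D_j(K)\le CR_1\cdots R_j .
\end{equation}
If $K$ lies in a $j$-dimensional space, then
\begin{equation}\label{vol}
\vol_j(K)\le D_j(K)\le j^j\vol_j(K).
\end{equation}
The first inequality holds because $K$ lies in a box with sides $R_1,\dots,R_j$. The second holds because $K$ contains the Minkowski average of any $j$ of its chords.

Orthogonal projection does not increase $D_j$. Hence the part of such a $K$ inside a slab of width $\epsilon$ satisfies
\begin{equation}\label{slab}
\vol_j(K\cap\text{slab})\le\epsilon D_{j-1}(K).
\end{equation}

We also use the following theorem. A sequence $\sum_iP_i(k)\lambda_i^k$, with polynomials $P_i$ and distinct nonzero $\lambda_i$, is called nondegenerate if the $\lambda_i$ are.

\begin{lemma}[Schmidt \cite{Sc}]\label{lemsch}
A nondegenerate complex linear recurrence sequence of order at most $\nu$ that is not identically zero has a number of zeros bounded in terms of $\nu$ alone.
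\end{lemma}

\medskip\noindent\textbf{Proof of Lemma \ref{lemsearch}.}
\emph{Step 1: growth of volumes in subspaces.} For a subspace $W\ne\{0\}$, let $J_k(W)$ be the factor by which $A^k$ multiplies volumes in $W$. Given $N$, let $z(W)$ be the number of $k\in[0,(d+1)N)$ with $cA^kW=\{0\}$. We claim that
\begin{equation}\label{jac}
\sup_W\ \max_{N\le k\le(d+1)N}2^{z(W)}\gamma_d^{-k}J_k(W)\to0\qquad(N\to\infty).
\end{equation}

Let $d\ge1$. For nonzero $x\in W$, the sequence $cA^kx$ is nonzero by observability. Lemma \ref{lemsch} thus bounds $z(W)$ uniformly. Every exterior power of $A$ has spectral radius at most $M(A)<\gamma_d$, and \eqref{jac} follows.

Let $d=0$. Choose $\kappa\in(0,1)$ such that $\tilde A=A/\kappa$ has $M(\tilde A)<2$ and no eigenvalue on the unit circle. Split $\tilde A=A_u\oplus A_s$ and $c=(c_u,c_s)$ into unstable and stable parts. The matrix $Q_u=\sum_{k\ge1}(c_uA_u^{-k})^\top c_uA_u^{-k}$ is positive definite and satisfies
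\[
A_u^\top Q_uA_u=Q_u+c_u^\top c_u .
\]
Taking determinants gives $c_uQ_u^{-1}c_u^\top=M(\tilde A)^2-1<3$.

Let $Q_s-A_s^\top Q_sA_s=I$ and $Q=Q_u\oplus\Gamma Q_s$. We have $(c_ux_u)^2\le(1+\epsilon)(cx)^2+(1+1/\epsilon)(c_sx_s)^2$. Taking $\epsilon$ small and then $\Gamma$ large, we obtain
\[
\tilde A^\top Q\tilde A\le Q+(1+\epsilon)c^\top c,\qquad(1+\epsilon)cQ^{-1}c^\top\le3 .
\]
In the metric $Q$, the map $\tilde A$ thus multiplies volumes by at most $2$ in any subspace, and by at most $1$ in any subspace of $\ker c$. Hence $J_N(W)\le C\kappa^N2^{N-z(W)}$, which proves \eqref{jac}.

Fix $N$ so that the supremum in \eqref{jac} is smaller than $\nu^{-\nu}/4$. Let $z_\delta(W)$ count the $k\in[0,(d+1)N)$ with $\|cA^k|_W\|<\delta$. If $W_i\to W$ and $\delta_i\to0$, then $z_{\delta_i}(W_i)\le z(W)$ for large $i$. By compactness of the Grassmannians, there is a $\delta>0$ such that
\begin{equation}\label{jac2}
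2^{z_\delta(W)}\gamma_d^{-k}J_k(W)\le\nu^{-\nu}/4\quad\text{for all $W$ and }N\le k\le(d+1)N .
\end{equation}

\emph{Step 2: an average over cells.} Give the letter $+$ duration $1$ and the letter $-$ duration $d+1$. Let $|\omega|$ be the total duration of a word $\omega$. A \emph{tree} of depth $N$ assigns a threshold $t_\omega$ to each word with fewer than $N$ letters. Its cells are
\[
K^\emptyset=K,\qquad K^{\omega\pm}=\{x\in K^\omega:\ \pm(cA^{|\omega|}x-t_\omega)\ge0\}.
\]
Sums over $\omega$ below run over the leaves $\{+,-\}^N$. By \eqref{gam}, $\sum_\omega\gamma_d^{-|\omega|}=1$. We show that for every $K$, every tree and $1\le j\le\nu$,
\begin{equation}\label{avg}
\sum_\omega\gamma_d^{-|\omega|}D_j(A^{|\omega|}K^\omega)\le\tfrac14D_j(K)+C\sqrt{D_{j-1}(K)D_{j+1}(K)},
\end{equation}
with $C$ independent of $K$ and of the tree.

We may assume $0\in K$. Let $W$ be the span of $e_1,\dots,e_j$, let $P$ be the orthogonal projection onto $W$, and put $\varepsilon=R_1\cdots R_{j-1}R_{j+1}$. By \eqref{box}, $\varepsilon\le\sqrt{D_{j-1}(K)D_{j+1}(K)}$.

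Expand a wedge of $j$ vectors of $K^\omega-K^\omega$ in the basis $(e_i)$. The coefficient of $e_1\wedge\dots\wedge e_j$ has modulus at most $D_j(PK^\omega)$, and every other coefficient has modulus at most $j!\,\varepsilon$. By \eqref{vol},
\begin{equation}\label{lead}
D_j(A^{|\omega|}K^\omega)\le\nu^\nu J_{|\omega|}(W)\vol_j(PK^\omega)+C\varepsilon .
\end{equation}

Next we bound the overlap of the sets $PK^\omega$. Call an internal node $\omega'$ \emph{transversal} if $\|cA^{|\omega'|}|_W\|\ge\delta$. Call $y\in PK$ \emph{exceptional} if
\[
|cA^{|\omega'|}y-t_{\omega'}|\le\sqrt\nu\,\|cA^{|\omega'|}\|R_{j+1}
\]
at some transversal node. The exceptional points lie in fewer than $2^N$ slabs of width at most $CR_{j+1}$. By \eqref{slab} and \eqref{box}, their volume is at most $C\varepsilon$.

Every $x\in K$ has $\|x-Px\|\le\sqrt\nu R_{j+1}$. If $y$ is not exceptional, the fiber $K\cap P^{-1}y$ therefore lies strictly on one side of every transversal cut. The nodes whose cells meet this fiber form a subtree with at most $z_\delta(W)$ branchings along any path. So at most $2^{z_\delta(W)}$ leaves meet the fiber. Integration over $y$ gives
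\[
\sum_\omega\vol_j(PK^\omega)\le2^{z_\delta(W)}D_j(K)+C\varepsilon .
\]
Together with \eqref{lead} and \eqref{jac2}, this proves \eqref{avg}.

Now put $\Psi=\sum_{j=1}^\nu\Gamma^{j^2}D_j$, with a new large constant $\Gamma\ge1$. Since
\[
\Gamma^{j^2}\sqrt{D_{j-1}D_{j+1}}\le\frac1{2\Gamma}\Big(\Gamma^{(j-1)^2}D_{j-1}+\Gamma^{(j+1)^2}D_{j+1}\Big),
\]
the weighted error terms in \eqref{avg} add up to at most $C(\Psi(K)+1)/\Gamma$. For $\Gamma\ge4C$ we get
\begin{equation}\label{pot}
\sum_\omega\gamma_d^{-|\omega|}\Psi(A^{|\omega|}K^\omega)\le\tfrac12\Psi(K)+1 .
\end{equation}
For $d=0$, trees are the same as strategies. Iterating \eqref{pot} proves (ii) when $N$ divides $k$. The remaining steps cost only a constant factor.

\emph{Step 3: from the average to the worst cell.} Fix $\Lambda>0$. Call $K$ \emph{$i$-large} if some tree of depth $i$ has $\Psi(A^{|\omega|}K^\omega)\ge\Lambda$ at all its leaves. We claim that if $K$ is not $i$-large, then some tree of depth $i$ has $\Psi(A^{|\omega|}K^\omega)<\Lambda$ at all its leaves.

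This is clear for $i=0$. For $i\ge1$, put
\begin{align*}
I_+&=\{t:\ A(K\cap\{cx\ge t\})\text{ is $(i-1)$-large}\},\\
I_-&=\{t:\ A^{d+1}(K\cap\{cx\le t\})\text{ is $(i-1)$-large}\}.
\end{align*}
Neither set is all of $\R$, because the empty set is not large. They are disjoint, because $K$ is not $i$-large.

Both sets are also closed. Indeed, a tree witnessing largeness has nonempty leaves, so its thresholds lie in a bounded set. Moreover, the value of $\Psi$ at a leaf is upper semicontinuous in $t$ and in these thresholds, by compactness of $K$. Since $\R$ is connected, some $t$ belongs to neither set. Use it at the root and apply the induction hypothesis to both children. The claim follows.

By \eqref{pot}, $K$ is not $N$-large for $\Lambda=\Psi(K)/2+2$. So some tree has $\Psi(A^{|\omega|}K^\omega)<\Psi(K)/2+2$ at every leaf. Repeat the construction with each $A^{|\omega|}K^\omega$ in place of $K$. This gives an infinite tree in which $\diam(A^{|\omega|}K^\omega)$ is bounded over all nodes.

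\emph{Step 4: running the tree with delayed answers.} Descend the tree as the comparisons are made. After using an answer $+$, use the next comparison. After using an answer $-$, ignore the next $d$ comparisons. Node $\omega$ is then reached at time $|\omega|$.

At time $k$, replace the unknown answers $\chi_{k-d},\dots,\chi_{k-1}$ by $+$. If the resulting descent reaches a node at time $k$, use its threshold; otherwise use $0$. This is a $d$-strategy. If comparison $k$ is used in the true descent, none of the preceding $d$ comparisons was used with answer $-$. The replacement then changes only ignored answers, so the threshold is the correct one.

Thus $\diam(A^kK_\chi)$ is bounded. Finally, apply the construction to $A/\rho$, where $\rho<1$ and $M(A/\rho)<\gamma_d$, and multiply the $k$th threshold by $\rho^k$. This gives $\diam(A^kK_\chi)=O(\rho^k)$ and proves (i). \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lemball}.}
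By scaling we may take $R=1$.

Suppose first that $M>2$. Let $(A,c)$ be an observable companion pair whose eigenvalues are the $\nu$ poles of modulus larger than $\rho_*$. Then $|\det A|=2\rho_*^\nu$, and $M(A/\rho')<2$ for every $\rho'>\rho_*$. A $d$-strategy is also a $0$-strategy. Lemma \ref{lemsearch}(ii), applied to $A/\rho'$, gives
\[
\sum_{\chi\in\{\pm1\}^k}D_{\nu-1}(A^k\mathbb B_\chi)\le C2^k(\rho')^{(\nu-1)k}.
\]
The threshold $t_k$ is determined by $\chi$. Apply \eqref{slab} to each $A^k\mathbb B_\chi$ and divide by $|\det A|^k$. The volume in question is at most $C\epsilon\big((\rho')^{\nu-1}/\rho_*^\nu\big)^k$. For $\rho'$ close to $\rho_*$, this is at most $C\epsilon\rho^{-k}$.

Otherwise take $A=\lambda$ and $c=1$. The points $\zeta$ sharing their first $k$ answers form an interval. Let $N_k$ be the number of nonempty such intervals. On each of the $N_{k-d}$ intervals of level $k-d$, the threshold $t_k$ is constant, and it splits at most one subinterval of level $k$. Hence
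\[
N_{k+1}\le N_k+N_{k-d}\qquad(k\ge d),
\]
and $N_k\le2^d\gamma_d^k$. Each interval contributes length at most $2\epsilon|\lambda|^{-k}$, so the total is at most $C\epsilon\rho_*^{-k}$. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lemreg}.}
For any $\theta$, write the plant as
\[
x_{k+1}=Fx_k+gu_k+\mathbf e\,v_{k+1},\qquad y_k=\mathbf e^\top x_k,
\]
where $\mathbf e$ is the first coordinate vector. The matrix $F$ is block triangular, with a companion block for $\alpha$ and a nilpotent block.

Put $k_0=m+d$, and let $A$ and $c$ be the restrictions of $F$ and $\mathbf e^\top$ to the range of $F^{k_0}$. Then $A$ is invertible, and its eigenvalues are the nonzero poles. An eigenvector of $A$ has zero input coordinates and nonzero first coordinate, so $(A,c)$ is observable.

The transfer function is $z^{p-q-d}\beta(z)/\alpha(z)$. At $\theta_0$, every eigenvalue of $F$ in $|z|\ge1$ is a pole of this function with full multiplicity. Hence $(F,g)$ is stabilizable at $\theta_0$.

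\emph{Construction.} We design the tables for $\theta=\theta_0$, $\Delta=1$ and $\|x\|\le1$, with $v_k=\eta_k=0$ and with any signs satisfying $\chi_ky_k\ge0$. Write $x_k=F^kx+\xi_k$. The forced part $\xi_k$ is known. Since $b_1\ne0$, the input $u_{k-d-1}$ can give $\mathbf e^\top\xi_k$ any value. Inputs not specified below are zero.

The test word $(\epsilon_k)_{k_0\le k<k_1}$ is the concatenation of all sign words of length $2p+1$. At these times set $\mathbf e^\top\xi_k=R\epsilon_k$, with $R>\max_{k<k_1}\|F^k\|$. The round is passed if $\chi_k=\epsilon_k$ at all these times. This is so for every $\|x\|\le1$.

At the times $k_1\le k<k_2$, set $\mathbf e^\top\xi_k=-t_{k-k_1}$, using the $d$-strategy of Lemma \ref{lemsearch}(i) for $K=F^{k_1}\mathbb B$. (If all poles are zero, take $t_i=0$.) As $k_2\to\infty$, the signs determine $x_{k_2}$ with an error tending uniformly to $0$. By stabilizability, the distance from $x_{k_2}$ to the reachable subspace also tends uniformly to $0$.

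For each possible sign string we can thus choose a reachable point uniformly close to all compatible states. Use the next $m+d-1$ inputs to steer that point to $0$, and append the final $m+d+1$ steps. These steps multiply the error by a fixed factor. For $k_2$ large, we obtain $\|x^+\|\le1/4$.

\emph{Proof of (i).} Let $\theta$ be arbitrary and put $z_k=\mathbf e^\top F^kx$. Within a round, $y_k=z_k+O(\Delta+w)$. A passed round thus has $\epsilon_kz_k\ge-C(\Delta+w)$ for $k_0\le k<k_1$.

Let $\alpha_0$ be the characteristic polynomial of $A$. It has degree $\nu\le p$, and $\alpha_0(0)\ne0$. On the space of its multiples of degree at most $2p$, no coefficient vanishes identically. For the coefficient of $z^i$, use $z^i\alpha_0$ if $i\le p$ and $z^{i-\nu}\alpha_0$ if $i>p$. So some multiple $\sum_{i=0}^{2p}\pi_iz^i$ has all $\pi_i\ne0$, and
\[
\sum_{i=0}^{2p}\pi_iz_{k+i}=0\qquad(k\ge k_0).
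\]
Choose $k$ where the signs of $(\pi_i)$ appear in the test word. Every term of this sum is then at least $-C(\Delta+w)$, so every term is $O(\Delta+w)$. Observability gives $F^kx=O(\Delta+w)$, and (i) follows.

\emph{Proof of (ii).} There are a ball $O$, a number $\delta\in(0,1/2]$ and a constant $H\ge1$ such that, for $\theta\in O$, the bound \eqref{crude} and the following statements hold.
\begin{itemize}
\item[(a)] If $\|x\|\le\Delta$ and $w\le\delta\Delta$, the round is passed and $\|x^+\|\le\Delta/2$.
\item[(b)] A passed round has $\|x^+\|\le\max\{H(\Delta+w),\|x\|/2\}$.
\end{itemize}

If (a) failed for all $O$ and $\delta$, there would be counterexamples with $\theta\to\theta_0$, with $w/\Delta\to0$, with $x/\Delta$ convergent, and with one fixed sign string. Dividing by $\Delta$ and passing to the limit would contradict the construction.

For (b), regard the trajectory as one of $\theta_0$ with noise $v_{k+1}+\phi_k^\top(\theta-\theta_0)$. Part (i) and \eqref{crude} give $\|x^+\|\le C(\Delta+w)+\|x\|/4$ when $O$ is small. This implies (b) after enlarging $H$.

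Put $Z=288H^4$ and
\[
V(x,\Delta)=\begin{cases}\Delta,&\|x\|\le\Delta,\\[2pt]2Z\max\Big\{\Delta,\dfrac{\|x\|^2}{16H^2\Delta}\Big\},&\|x\|>\Delta .\end{cases}
\]
In the second case $V\ge Z\|x\|/(2H)\ge\|x\|$, so $V$ has the stated bounds. Write $V^+=V(x^+,\Delta^+)$.

If $w>\delta\max\{\|x\|,\Delta\}$, then \eqref{crude} gives $V^+\le Cw^2$. Assume therefore that $w\le\delta\max\{\|x\|,\Delta\}$. There are three cases.

If $\|x\|\le\Delta$, then $\Delta\ge2$, and (a) gives $V^+=\Delta/2=V/2$.

If $\|x\|>\Delta$ and the round is passed, then $\|x^+\|\le\max\{2H\Delta,2Hw,\|x\|/2\}$ by (b). Since $\Delta^+=\max\{1,\Delta/2\}$,
\[
V^+\le2Z\max\Big\{\frac\Delta2,\ w^2,\ \frac{\|x\|^2}{32H^2\Delta}\Big\}\le\frac V2+2Zw^2 .
\]

If $\|x\|>\Delta$ and the round is not passed, then $\Delta^+=Z\Delta$ and $\|x^+\|\le3H\|x\|$. When $\|x^+\|\le Z\Delta$, we have $V^+=Z\Delta\le V/2$. Otherwise
\[
V^+\le2Z\frac{\|x^+\|^2}{Z\Delta}\le\frac{18H^2\|x\|^2}{\Delta}=Z\frac{\|x\|^2}{16H^2\Delta}\le\frac V2 .
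\]
This proves \eqref{drift}. \qed

\end{document}
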